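# A short proof of coverage for adaptive credible bands with a Brownian motion prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sniekers and van der Vaart showed that, in regression with a scaled Brownian motion prior and a data-driven scale, a sufficiently inflated credible band covers self-similar Hölder functions. We give a short, self-contained proof. The scale is bounded from one side only, by the sign of a derivative, and the noise is handled at all scales at once by Lévy's modulus of continuity. The argument also shows that no inflation is needed and that the coverage tends to one.

*AMS subject classification.* 62G15, 62G20.

*Keywords and phrases.* Credible band, Empirical Bayes, Self-similarity, Modulus of continuity.

## 1 Introduction and main results

Let $N=n+1/2$ and $x_i=i/N$, and consider data $Y=(Y_1,\dots,Y_n)^T$ of the form

$$Y_i=f(x_i)+\xi_i,\qquad i=1,\dots,n,$$

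with $f:[0,1]\to\mathbb R$ unknown and $\xi_1,\dots,\xi_n$ independent standard normal. The prior on $f$ is the law of $\sqrt c\,W$, for a standard Brownian motion $W$ and a scale $c\in I_n=[(\log n)/n,\,n/\log n]$. Write $\Pi_n(\cdot\mid Y,c)$ for the posterior distribution and $\hat f_c$ for its mean.

The bands under study are those of Sniekers and van der Vaart (2020). Let $\|\cdot\|$ be the uniform norm on $J_n=[1/l_n,1-1/l_n]$, where $l_n\to\infty$ and $l_n\ll\sqrt{\log n}/\log\log n$. For a fixed $\eta\in(0,1)$, put

$$C_n(c,L)=\{f:\|f-\hat f_c\|<Lw_n(c)\},\qquad\text{where}\quad \Pi_n\big(\|f-\hat f_c\|<w_n(c)\mid Y,c\big)=\eta. \tag{1.1}$$

The *discrete band* is obtained by replacing both norms in (1.1) by the maximum over the design points in $J_n$.

Three ways of choosing $c$ are considered. Let $U=(x_i\wedge x_j)_{i,j}$ and $\Sigma=I+cU$. The *likelihood-based* and *risk-based empirical Bayes* methods take $\hat c_n$ to minimise over $I_n$ the respective criteria

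$$\Lambda_1(c)=\log\det\Sigma+Y^T\Sigma^{-1}Y,\qquad \Lambda_2(c)=\operatorname{tr}\big((I-\Sigma^{-1})^2\big)-\operatorname{tr}(\Sigma^{-2})+Y^T\Sigma^{-2}Y,$$

and report $\hat C_n(L)=C_n(\hat c_n,L)$. The *hierarchical Bayes* method gives $c$ a prior density proportional to $c^{-1-\kappa}e^{-\lambda/c}$ on $I_n$, with $\kappa,\lambda>0$ fixed. It reports $\hat C_n(L)=\bigcup_{\hat c_{1,n}<c<\hat c_{2,n}}C_n(c,L)$, for an interval $(\hat c_{1,n},\hat c_{2,n})$ of posterior probability $\eta$.

Let $(f_j)$ be the coefficients of $f$ in the orthonormal basis $e_j(x)=\sqrt2\sin[(j-\frac12)\pi x]$ of $L_2[0,1]$. The class $\mathcal F_{\alpha,\beta,\varepsilon,\rho}(M)$ is defined by two requirements. The first is *self-similarity* of order $\beta$:

$$|f_j|\le Mj^{-1/2-\beta}\quad(j\ge1),\qquad \sum_{j=m}^{\rho m}f_j^2\ge\varepsilon M^2m^{-2\beta}\quad(m\ge1). \tag{1.2}$$

The second is that the *Hölder norm* of order $\alpha$ is at most $M$. This means that $\sup|f|\le M$, together with $|f(x)-f(y)|\le M|x-y|^\alpha$ when $\alpha\le1$, or $|f'(x)-f'(y)|\le M|x-y|^{\alpha-1}$ when $1<\alpha\le2$.

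**Theorem 1 (Coverage).** *Let $\frac12<\beta\le\alpha\le2$. For each of the three methods and every $L\ge1$,*

$$\inf_{0<M\le(n/\log n)^\beta}\ \ \inf_{f\in\mathcal F_{\alpha,\beta,\varepsilon,\rho}(M)}\ \Pr\nolimits_f\big(f\in\hat C_n(L)\big)\to1 .$$

This contains Theorem 1 of Sniekers and van der Vaart (2020), which asserts asymptotic coverage at least $\eta$ for sufficiently large $L$, with $\beta<1$ in the hierarchical case. Their statement leaves the range of $M$ unspecified. Some upper bound has to be understood, since the assertion fails otherwise (see Section 7). The range above eventually includes any bounded set of values of $M$.

The same argument gives their second coverage theorem, on random series, for all three methods throughout $0<\beta<2$.

**Theorem 2 (Coverage).** *Let $0<\beta<2$ and $|\gamma_j|\asymp j^{-1/2-\beta}$, and let $Z_1,Z_2,\dots$ be independent standard normal. For almost every realisation $f$ of the continuous process $\sum_j\gamma_jZ_je_j$, and each of the three methods, $\Pr_f(f\in\hat C_n(L))\to1$ if $L$ is large enough. This holds for both the bands (1.1) and the discrete bands.*

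The original proof of Theorem 1, which grew out of Sniekers (2015), derives nine estimates on the weights and covariances of the posterior. These feed two chaining arguments and the inequalities of Sudakov and Borell. The scale is located from both sides by means of the oracle and posterior concentration theorems of Sniekers and van der Vaart (2015a). None of these results is used here. Beyond elementary Gaussian calculations, the proof of Theorem 1 needs only the strong law of large numbers and Lévy's theorem.

The main saving comes from showing that *all* bands whose scale is not too small cover $f$ simultaneously. A lower bound on the selected scale then suffices, and a single block of frequencies provides it. An upper bound matters only for the diameter of the band, a separate result of the 2020 paper that is not reproved here.

Several ingredients are borrowed. Locating a hyperparameter by the sign of the derivative of the marginal likelihood is the method of Szabó et al. (2013, 2015) and Knapik et al. (2016). The discrete eigenbasis and the aliasing argument come from Sniekers and van der Vaart (2015a). The exponential shape of the posterior weights was found in Sniekers and van der Vaart (2015b), and the classical method of images makes it exact. Controlling all bandwidths through a Lévy-type modulus is in the spirit of Dümbgen and Spokoiny (2001). That the selected scale undersmooths slightly for the uniform norm is observed in the 2020 paper. That undersmoothing makes credible sets conservative is known for deterministic priors from Knapik et al. (2011) and Yang et al. (2017).

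Section 2 treats the posterior for given $c$, and Section 3 the two criteria. Theorem 1 is proved in Sections 4 and 5, and Theorem 2 in Section 6.

Throughout, a scale $c$ is described by a bandwidth $b$, counted in design points, a frequency $h$ and a rate $r$:

$$c=4N\sinh^2\frac1{2b},\qquad h=\frac Nb,\qquad r=\sqrt{\frac{\log h}{b}}. \tag{1.3}$$

We take $n$ large. Asymptotic statements are uniform in $c\in I_n$, and in Sections 2–5 the constants implicit in $\lesssim$ and $\asymp$ are free of $n,c,f$ and $M$. As $c/N\to0$, we have $b\sim\sqrt{n/c}$ and $h\sim\sqrt{cn}$, so both are at least $(1-o(1))\sqrt{\log n}$. In particular $h/\log h\gg l_n$, whence

$$e^{-h/(2l_n)}\le h^{-2}. \tag{1.4}$$

## 2 Posterior mean and quantiles

Given $Y$ and $c$, the vector $(f(x_i))$ is normal with mean $Q^{-1}Y$ and covariance $Q^{-1}$, where $Q=I+(cU)^{-1}$. Brownian increments are independent, so with the conventions $v_0=0$ and $v_{n+1}=v_n$,

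$$v^TQv=\sum_{i=1}^nv_i^2+\frac Nc\sum_{i=1}^n(v_i-v_{i-1})^2,\qquad (Qv)_i=v_i+\frac Nc(2v_i-v_{i-1}-v_{i+1}). \tag{2.1}$$

Given its values at the design points, the prior consists of Brownian bridges about which the data carry no information. Hence $\hat f_c$ is linear between consecutive design points.

Extend every vector $y\in\mathbb R^n$ to a sequence indexed by $\mathbb Z$ through the reflections

$$y_{-i}=-y_i,\qquad y_{2N-i}=y_i. \tag{2.2}$$

**Lemma 3.** *We have $(Q^{-1}y)_i=\sum_{k\in\mathbb Z}p_ky_{i+k}$, for the probability weights $p_k=\tanh\big(\frac1{2b}\big)e^{-|k|/b}$.*

PROOF. By (1.3), $c/N=2\cosh(1/b)-2$. Therefore the numbers $p_k+(N/c)(2p_k-p_{k-1}-p_{k+1})$ vanish for $k\ne0$. They sum to $\sum_kp_k=1$, so the one with $k=0$ equals 1. Thus $v_i=\sum_kp_ky_{i+k}$ satisfies $v_i+(N/c)(2v_i-v_{i-1}-v_{i+1})=y_i$. As $p$ is even, $v$ inherits the symmetries (2.2), and these give $v_0=0$ and $v_{n+1}=v_n$. ∎

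**Proposition 4.** *We have $w_n(c)\ge(\sqrt{6/7}-o(1))\,r$, and the same holds for the quantile of the discrete band.*

PROOF. Let $a=\lceil2b\rceil$, and choose $m\sim h/4$ indices $i_1,\dots,i_m$, spaced $2a$ apart, with $x_{i_k\pm a}\in J_n$. The tents $\phi_k(i)=(1-|i-i_k|/a)_+$ have disjoint supports, and so do their increments. By (2.1) they are orthogonal for the inner product $u^TQv$, and

$$\sigma^{-2}:=\phi_k^TQ\phi_k\sim\frac{2a}3+\frac{2b^2}a\sim\frac{7b}3 .$$

Complete $\sigma\phi_1,\dots,\sigma\phi_m$ to an orthonormal basis for this inner product. In this basis the centred posterior vector has independent standard normal coordinates $Z_1,\dots,Z_n$. Given $Z_{m+1},\dots,Z_n$, its entry at $i_k$ is $\sigma Z_k$ plus a constant. A shift only lowers the probability that a centred normal variable lies in a symmetric interval. Hence either quantile $w$ satisfies

$$\eta\le\Pr(\sigma|Z_1|<w)^m\le\exp\big(-m\Pr(|Z_1|\ge w/\sigma)\big).$$

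So $\Pr(|Z_1|\ge w/\sigma)\le\log(1/\eta)/m$. Since $\log\Pr(|Z_1|\ge t)\sim-t^2/2$ as $t\to\infty$, we obtain $w\ge(1-o(1))\,\sigma\sqrt{2\log m}$, which is the claim. ∎

## 3 Empirical Bayes estimators

The sequences $(e_j(x_i))_i$ have the symmetries (2.2). By (2.1) the vectors $u_j=N^{-1/2}(e_j(x_i))_{i\le n}$, for $j=1,\dots,n$, therefore satisfy

$$Qu_j=(1+t_j^2)u_j,\qquad t_j=\frac{\sin[(j-\frac12)\pi/(2N)]}{\sinh(1/(2b))}\asymp\frac jh. \tag{3.1}$$

They are orthogonal because the eigenvalues are distinct, and of unit length because $\sum_{i=-n}^n\cos[(2j-1)\pi i/N]=0$. The coordinates of the data in this basis are

$$\tilde Y_j=u_j^TY=\sqrt N\,\theta_j+z_j,\qquad \theta_j=\frac1N\sum_{i=1}^nf(x_i)e_j(x_i),$$

where the $z_j=u_j^T\xi$ are independent standard normal.

The quantity

$$R(c)=Mh^{-\beta}\sqrt b=M\sqrt N\,h^{-1/2-\beta}$$

will bound the ratio of bias to standard deviation. It is continuous and decreasing in $c$. With $m=\lceil h\rceil$, the only facts about $f$ and $M$ needed to locate the scale are

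$$R(n/\log n)\le1,\qquad\text{and}\qquad\sum_{j=m}^{\rho m}\theta_j^2\gtrsim M^2h^{-2\beta}\quad\text{whenever }R(c)\ge1. \tag{3.2}$$

Here $\rho m\le n$, because $m/N\sim1/b\to0$.

**Lemma 5.** *If $f$ is continuous and satisfies (1.2), with $\beta>\frac12$ and $M\le(n/\log n)^\beta$, then (3.2) holds.*

PROOF. First, $R(n/\log n)\sim Mn^{-\beta}(\log n)^{\beta/2+1/4}\le(\log n)^{1/4-\beta/2}\to0$.

Next, $\sum_jf_je_j$ converges absolutely and uniformly to $f$. At the design points, $e_{2Nk+j}=e_j=-e_{2Nk+1-j}$ and $e_{n+1}=0$. Hence

$$\theta_j-f_j=\sum_{k\ge1}(f_{2Nk+j}-f_{2Nk+1-j}),\qquad j\le n. \tag{3.3}$$

Both indices on the right exceed $Nk$, so $|\theta_j-f_j|\lesssim MN^{-1/2-\beta}$. As $\theta_j^2\ge\frac12f_j^2-(\theta_j-f_j)^2$, there is a constant $C$ with

$$\sum_{j=m}^{\rho m}\theta_j^2\ge M^2m^{-2\beta}\Big(\frac\varepsilon2-C\Big(\frac mN\Big)^{1+2\beta}\Big), \tag{3.4}$$

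and $m/N\to0$. ∎

**Proposition 6.** *Assume (3.2). For a sufficiently large constant $A$, let $c_*=\min\{c\in I_n:R(c)\le A\}$. On an event that does not depend on $f$ and has probability tending to one,*

$$c\Lambda_1'(c)\le-h\quad\text{and}\quad c\Lambda_2'(c)\le-h\qquad\text{for all }c\in I_n\text{ with }c<c_* .$$

*In particular, on this event $\hat c_n\ge c_*$ for both empirical Bayes methods.*

PROOF. Put $s_j=1/(1+t_j^2)$. The $t_j^2$ are the eigenvalues of $(cU)^{-1}$, so $\Sigma^{-1}$ has eigenvalues $1-s_j$, and $c\,ds_j/dc=s_j(1-s_j)$. Therefore

$$c\Lambda_1'(c)=\sum_{j=1}^n\big[s_j-s_j(1-s_j)\tilde Y_j^2\big],\qquad \tfrac12c\Lambda_2'(c)=\sum_{j=1}^n\big[s_j(1-s_j)-s_j(1-s_j)^2\tilde Y_j^2\big].$$

Both are at most

$$D(c)=\sum_{j=1}^ns_j-\sum_{j=m}^{\rho m}s_j(1-s_j)^2\tilde Y_j^2 .$$

By (3.1), $\sum_js_j\lesssim h$, and $s_j(1-s_j)^2\gtrsim1$ for $m\le j\le\rho m$. Moreover $\tilde Y_j^2\ge\frac12N\theta_j^2-z_j^2$.

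Since $m\to\infty$ uniformly in $c$, the strong law of large numbers shows that, with probability tending to one, $\sum_{j\le\rho m}z_j^2\le2\rho m$ for all $c\in I_n$. On this event (3.2) gives positive constants $C_1,C_2$ such that, whenever $R(c)\ge1$,

$$D(c)\le C_1h-C_2NM^2h^{-2\beta}=h\big(C_1-C_2R(c)^2\big).$$

Choose $A\ge1$ with $C_2A^2\ge C_1+1$. Then $c_*$ exists by the first part of (3.2). For $c<c_*$ we have $R(c)>A$, and hence $D(c)\le-h$. ∎

## 4 Proof of Theorem 1: empirical Bayes case

Split $\hat f_c-f$ into the bias $\mu_c=\mathrm E_f\hat f_c-f$ and the noise $T_c=\hat f_c-\mathrm E_f\hat f_c$. The latter is the linear interpolant of $Q^{-1}\xi$ and does not depend on $f$. Call a design point *interior* if it lies in $[1/(2l_n),1-1/(2l_n)]$. Every point of $J_n$ lies between two consecutive interior points.

**Lemma 7.** *If the Hölder norm of $f$ of order $\alpha\in(0,2]$ is at most $M$, then $\|\mu_c\|\lesssim Mh^{-\alpha}$.*

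PROOF. On an interval of length $u$, the function $f$ differs from its chord by at most $Mu^\alpha$. This is immediate for $\alpha\le1$ and follows from the mean value theorem for $\alpha>1$. Interpolation thus contributes at most $MN^{-\alpha}\le Mh^{-\alpha}$, and it remains to consider an interior point $x_i$.

Let $y$ be the extension (2.2) of $(f(x_1),\dots,f(x_n))$, and let $X$ have law $(p_k)$. Then $\Pr(|X|\ge Nu)\le2e^{-hu}$ for $u>0$. By Lemma 3 and symmetry,

$$\mu_c(x_i)=\mathrm E\big[\tfrac12(y_{i+X}+y_{i-X})-y_i\big].$$

If $|X|<N/(2l_n)$, then $1\le i\pm X\le n$, and the bracket is at most $M|2X/N|^\alpha$ in absolute value. It never exceeds $2M$. Hence $|\mu_c(x_i)|\lesssim Mh^{-\alpha}+Me^{-h/(2l_n)}$, and (1.4) finishes the proof. ∎

For the noise we use Lévy's theorem (Mörters and Peres, 2010, Theorem 1.14): a standard Brownian motion $B$ satisfies, almost surely,

$$\limsup_{u\downarrow0}\ \sup_{0\le t\le1-u}\frac{|B_{t+u}-B_t|}{\sqrt{2u\log(1/u)}}=1 .$$

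**Proposition 8.** *We have $\sup_{c\in I_n}\|T_c\|/r\le\sqrt\pi/2+o_P(1)$.*

PROOF. Fix $\delta\in(0,1)$. By Lévy's theorem and the boundedness of $B$, there is a finite random variable $K\ge2\sup_{[0,1]}|B|$ with

$$|B_{t+u}-B_t|\le(1+\delta)\sqrt{2u\log(1/u)}+K\sqrt u,\qquad0\le t<t+u\le1 .$$

Realise the errors as $\xi_i=\sqrt N(B_{x_i}-B_{x_{i-1}})$. We have $\ell\log(N/\ell)=\ell\log h+\ell\log(b/\ell)\le\ell\log h+b$. Hence any sum of $\ell$ consecutive terms of $\xi_1,\dots,\xi_n$ is bounded in absolute value by

$$H\sqrt\ell+3\sqrt b,\qquad\text{where } H=(1+\delta)\sqrt{2\log h}+K. \tag{4.1}$$

Any sum of consecutive terms of the extended sequence is bounded by $5K\sqrt N$. Indeed, the sequence is odd with period $4N$, so full periods contribute nothing, and the remaining terms meet at most five reflected copies of $(\xi_1,\dots,\xi_n)$.

Since $e^{-|k|/b}=\int_{|k|/b}^\infty e^{-t}\,dt$, Lemma 3 expresses the noise as a mixture of such sums:

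$$T_c(x_i)=\tanh\Big(\frac1{2b}\Big)\int_0^\infty e^{-t}\sum_{|k|\le bt}\xi_{i+k}\,dt .$$

Let $x_i$ be interior. For $t<h/(2l_n)$ all indices lie in $\{1,\dots,n\}$, and (4.1) applies with $\sqrt\ell\le\sqrt{2bt}+1$. For larger $t$ use the bound $5K\sqrt N$ and (1.4). As $\int_0^\infty e^{-t}\sqrt t\,dt=\sqrt\pi/2$ and $N=bh$,

$$|T_c(x_i)|\le\frac1{2b}\Big[H\Big(\frac{\sqrt\pi}2\sqrt{2b}+1\Big)+3\sqrt b+5K\sqrt N\,h^{-2}\Big]\le\Big[(1+\delta)\frac{\sqrt\pi}2+(1+K)\,o(1)\Big]r .$$

The term $o(1)$ is deterministic and uniform in $i$ and $c$. The bound extends to $J_n$ by interpolation, and $\delta$ is arbitrary. ∎

Now let $f$ be as in Theorem 1. Lemma 5 applies, so Proposition 6 provides $c_*$. Consider any $c\in I_n$ with $c\ge\eta c_*/2$. Since $h\sim\sqrt{cn}$, we have $R(c)\lesssim R(c_*)\le A$. By Lemma 7 and $\alpha\ge\beta$,

$$\|\mu_c\|\lesssim Mh^{-\beta}=\frac{R(c)\,r}{\sqrt{\log h}}=o(r).$$

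Because $\pi/4<6/7$, the bound on the noise in Proposition 8 falls short of the bound on the quantile in Proposition 4 by a fixed multiple of $r$. So with probability tending to one, uniformly in $f$ and $M$,

$$\|\hat f_c-f\|\le\|T_c\|+\|\mu_c\|<w_n(c)\qquad\text{for all }c\in I_n\text{ with }c\ge\eta c_*/2. \tag{4.2}$$

By Proposition 6, with probability tending to one $\hat c_n$ is among these values of $c$. This proves the theorem for both empirical Bayes methods. ∎

## 5 Proof of Theorem 1: hierarchical Bayes case

The posterior density $q$ of $c$ is proportional to $c^{-1-\kappa}e^{-\lambda/c-\Lambda_1(c)/2}$ on $I_n$, and is zero elsewhere. On the event of Proposition 6, for $c\in I_n$ with $c<c_*$,

$$c\,(\log q)'(c)\ge h/2-1-\kappa>0 .$$

Thus $q$ is nondecreasing on $(0,c_*)$, and so gives mass at most $\eta/2$ to $(0,\eta c_*/2]$. The interval $(\hat c_{1,n},\hat c_{2,n})$ has mass $\eta$. It therefore contains a point $c\in I_n$ with $c>\eta c_*/2$, and (4.2) completes the proof. ∎

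*Remark.* The growth condition on $l_n$ was used only through (1.4), which is needed only for $c\ge\eta c_*/2$. If $M$ is bounded away from zero, then $R(c)\lesssim1$ forces $h\gtrsim n^{1/5}$ for these $c$. In that case, and likewise in Theorem 2, any $l_n\to\infty$ with $l_n\le n^{1/6}$ is allowed.

## 6 Proof of Theorem 2

Only Lemma 5 and the bound on the bias need replacing. Take $M=1$, $\rho=2$ and $f_j=\gamma_jZ_j$. Constants in almost sure bounds may depend on the realisation.

We first verify (3.2). Its first part is clear. The strong law gives $\sum_{j=m}^{2m}f_j^2\gtrsim m^{-2\beta}$ for large $m$, almost surely. Identity (3.3) holds with convergence in mean square, so $\theta_j-f_j$ is centred normal with variance $\lesssim N^{-1-2\beta}$. By a union bound and the Borel–Cantelli lemma, almost surely

$$\max_{j\le n}(\theta_j-f_j)^2\lesssim N^{-1-2\beta}\log n .$$

Hence (3.4) holds for some $\varepsilon>0$, with $C\log n$ in place of $C$. This suffices, because $R(c)\ge1$ means that $h\le N^{1/(1+2\beta)}$.

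For the bias we follow the classical argument of Salem and Zygmund (1954). Let $P_k=\sum_{2^{k-1}\le j<2^k}f_je_j$. Bernstein's inequality states that a trigonometric polynomial $P$ with frequencies at most $\omega$ satisfies $\sup|P'|\le\omega\sup|P|$. Consequently $\sup|P_k''|\lesssim4^k\sup|P_k|$, and $\sup|P_k|$ is at most twice the maximum of $|P_k|$ over a grid of $O(2^k)$ points. Each $P_k(x)$ is centred normal with variance $\lesssim2^{-2k\beta}$. Another union bound and the Borel–Cantelli lemma give $\sup|P_k|\lesssim2^{-k\beta}\sqrt k$ almost surely. In particular $f=\sum_kP_k$ converges uniformly.

The bias is linear in $f$. That of $P_k$ is at most $2\sup|P_k|$ by Lemma 3, and is $\lesssim4^kh^{-2}\sup|P_k|$ by Lemma 7 with $\alpha=2$. Since $0<\beta<2$,

$$\|\mu_c\|\lesssim\sum_{k\ge1}2^{-k\beta}\sqrt k\,\min(1,4^kh^{-2})\lesssim h^{-\beta}\sqrt{\log h}=R(c)\,r .$$

As before, $R(c)\lesssim1$ for $c\ge\eta c_*/2$. Propositions 4 and 8 now give (4.2) with its right side replaced by $L$ times either quantile, for large $L$. Proposition 6 and the argument of Section 5 show that, with probability tending to one, each method uses such a value of $c$. ∎

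## 7 Counterexample

We show that the infimum in Theorem 1 cannot be extended to all $M>0$, whatever the value of $L$.

Let $f(x)=tx^2$ with $t>0$, and put $\omega_j=(j-\frac12)\pi$. Then

$$f_j=2\sqrt2\,t\,\big((-1)^{j+1}\omega_j^{-2}-\omega_j^{-3}\big),$$

so $|f_j|\asymp tj^{-2}$. Hence $f\in\mathcal F_{2,3/2,\varepsilon,2}(Ct)$, for constants $\varepsilon$ and $C$ that do not depend on $t$.

Fix $L$, and fix $n$ so large that $J_n$ contains two consecutive design points. As $\hat f_c$ is linear between them, $\|f-\hat f_c\|\ge t/(8N^2)$ for all $c$ and all data. On the other hand, the centred posterior process has the law of $\sqrt c\,W-\hat f_c$ in the Bayesian model. By Lemma 3 the norm of the latter is at most $2\sqrt c\sup|W|+\max_i|\xi_i|$, so $w_n$ is bounded on $I_n$. For large $t$ the coverage of $f$ is therefore zero.
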